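# A short probabilistic analysis of greedy algorithms for the generalized assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Assignment Problem (GAP) asks for a cheapest way to distribute jobs over machines of limited capacity. Romeijn and Romero Morales studied greedy algorithms that charge a price, or multiplier, for capacity. Their model has a fixed number of machines, i.i.d. bounded and absolutely continuous job data, and linearly growing capacities that satisfy two slack conditions. They showed that in this model suitable multipliers give asymptotic feasibility and optimality with probability one. We give a short, self-contained proof, which combines the first-order conditions of the limiting dual problem with an induction on the order in which the machines fill up. In the same model, the proof covers every optimal solution of the limiting dual, unique or not, and every order of processing the jobs.

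*Keywords*: Generalized Assignment Problem; Greedy heuristic; Probabilistic analysis; Lagrangian duality

## 1. Introduction

An instance of the *Generalized Assignment Problem* (*GAP*) consists of $n$ jobs and $m$ machines. Placing job $j$ on machine $i$ costs $c_{ij}\ge 0$ and uses $a_{ij}\ge 0$ of the $b_i$ units of capacity of that machine. Every job must be placed, and the total cost is to be minimized:

$$
\begin{aligned}
\min\quad & \sum_{i=1}^m\sum_{j=1}^n c_{ij}x_{ij}\\
\text{s.t.}\quad & \sum_{j=1}^n a_{ij}x_{ij}\le b_i, && i=1,\dots,m,\\
& \sum_{i=1}^m x_{ij}=1, && j=1,\dots,n,\\
& x_{ij}\in\{0,1\} && \text{for all } i,j.
\end{aligned}
$$

The problem goes back to Ross and Soland [10]. Even deciding feasibility is NP-complete (see [5]), which has led to heuristics, such as the greedy algorithm of Martello and Toth [4], and to the study of random instances by Dyer and Frieze [1] and Romeijn and Piersma [7].

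Following work on the Multi-Knapsack Problem (see [6]), Romeijn and Romero Morales [8] ran a modified greedy algorithm with the weights $c_{ij}+\lambda_i a_{ij}$. In the model of [7], under two slack conditions, they proved it asymptotically feasible and optimal with probability one for two choices of $\lambda$:

* the optimal dual multipliers $\lambda_n^*$ of the LP-relaxation of the instance [8, Theorems 4.8 and 4.9];
* under further regularity conditions, a single vector $\lambda^*$, the maximizer of a limiting dual function $L$ [8, Theorems 4.18 and 4.19].

They later obtained results of the same kind for multi-period single-sourcing (see [9]). The proof in [8] compares the greedy solution with the solution of the LP-relaxation. It uses non-degeneracy, a count of the fractional jobs, and four theorems of [7]. To reach $\lambda^*$, it computes the Hessian of $L$, deduces that the maximizer is unique and that $\lambda_n^*\to\lambda^*$, and then transfers the result from $\lambda_n^*$.

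In this paper we prove both statements by one argument that needs none of these steps. It uses only the model and the two slack conditions, which are stated in Section 4.1. We compare the greedy solution with the assignment that ignores capacities and sends each job to its machine of least weight. At a maximizer of $L$, this assignment overloads each machine by at most $o(n)$ and leaves linear room on one of them. The remaining difficulty is that a displaced job can displace others. But a job displaced onto a machine that is not yet full must come from a machine that filled earlier. An induction with $m$ steps therefore shows that only $o(n)$ jobs are displaced.

Several ingredients are known. From [8] we keep two ideas: a small change of multipliers affects only nearly tied jobs, and linear slack absorbs $o(n)$ exceptional jobs. Analyzing fixed dual prices through the expected consumption they induce, and the times at which resources run out, is standard for bid-price controls. See Talluri and van Ryzin [11], where requests may be rejected, and Freund et al. [2], whose basic model requires every request to be assigned but has unit sizes. The convergence of sample multipliers in Section 4.4 is a standard sample-average argument (see Li and Ye [3] and Tang et al. [12] for such results). What we add is the overflow inequality of Lemma 3.1, which lets the bid-price approach handle variable sizes without rejection, and an elementary proof of uniqueness. Apart from basic calculus and convexity, we use only the strong law of large numbers, dominated convergence and, for $\lambda_n^*$, LP duality.

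Section 2 recalls the dual bound. Section 3 describes the algorithms and proves the overflow inequality. Section 4 proves the main theorem and applies it to both choices of multipliers. It ends by recovering the uniqueness of $\lambda^*$ under regularity conditions, although the main theorem does not depend on this. Section 5 is a summary.

## 2. LP-relaxation

Let (LPR) be the program obtained by replacing $x_{ij}\in\{0,1\}$ with $x_{ij}\ge0$. Write $z_n$ and $z_n^{\mathrm{LPR}}$ for the optimal values of the GAP and of (LPR), with the value $\infty$ in case of infeasibility. For $\lambda\in\mathbb R^m_+$ put

$$
f_\lambda(i,j)=c_{ij}+\lambda_i a_{ij},\qquad
L_n(\lambda)=\frac1n\Big(\sum_{j=1}^n\min_i f_\lambda(i,j)-\lambda^\top b\Big).
$$

A feasible solution $x$ of (LPR) costs at least $\sum_{i,j}f_\lambda(i,j)x_{ij}-\lambda^\top b$. Hence

$$
nL_n(\lambda)\le z_n^{\mathrm{LPR}}\le z_n\qquad\text{for all }\lambda\in\mathbb R^m_+. \tag{1}
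$$

The dual of (LPR) maximizes $\sum_j v_j-\lambda^\top b$ subject to $v_j\le f_\lambda(i,j)$ and $\lambda\ge0$. After eliminating $v$, it maximizes $nL_n$ over $\mathbb R^m_+$. By LP duality, if this maximum is attained, then (LPR) is feasible and the optimal multipliers of its capacity constraints are the maximizers of $L_n$. We let $\lambda_n^*$ be any vector of optimal multipliers, or any non-negative vector if (LPR) is infeasible.

## 3. A class of greedy algorithms

### 3.1. Existing greedy algorithms

Fix $\lambda\in\mathbb R^m_+$. The algorithms of [4] and [8] keep a list of candidate machines for each unassigned job. Initially each list contains all machines. To *refresh* the lists means to delete from each of them the machines on which the job does not currently fit.

If some list is empty, the algorithm fails. Otherwise it selects a job with the largest gap between the two smallest weights $f_\lambda(i,j)$ on its list, the gap being infinite for a list of one machine. It assigns this job to a listed machine of least weight, provided that the job fits there. The *greedy algorithm* of [4] refreshes before every selection. The *modified greedy algorithm* of [8] refreshes only when the selected job does not fit, and then selects again.

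Let $\bar A$ be an upper bound on all $a_{ij}$, and call a machine *full* when its remaining capacity is less than $\bar A$. A machine that is not full has always had room for any job, so it is on every list. Both algorithms therefore have the following properties.

**(G1)** If $i$ is the only minimizer of $f_\lambda(\cdot,j)$ over all machines, then job $j$ is assigned elsewhere only if $i$ is already full.

**(G2)** Failure occurs only if all machines are full.

A *$\lambda$-greedy run* is any process satisfying (G1) and (G2) that assigns jobs one at a time, permanently and within the capacities, until it has assigned them all or fails. The order of the jobs is unrestricted.

### 3.2. An overflow inequality

Consider a $\lambda$-greedy run, successful or not. Give each job $j$ an arbitrary *home machine* $h_j$, and define, for $i=1,\dots,m$,

$$
\begin{aligned}
\ell_i&=\sum_{j:\,h_j=i}a_{ij},\\
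D_0&=\{j:\ f_\lambda(s,j)\le f_\lambda(h_j,j)\text{ for some }s\ne h_j\},\\
D_i&=\{j\notin D_0:\ h_j=i\text{ and the run assigns } j \text{ to a machine other than } i\}.
\end{aligned}
$$

Every job assigned away from home belongs to $D_0\cup\dots\cup D_m$.

**Lemma 3.1.** *Number the machines in the order in which they become full, with ties broken arbitrarily and those that never become full placed last. Then, for $i=1,\dots,m$,*

$$
\sum_{j\in D_i}a_{ij}\le(\ell_i-b_i)^+ +\bar A\,\big(1+|D_0|+\dots+|D_{i-1}|\big). \tag{2}
$$

**Proof.** If $i$ never becomes full, then $D_i=\emptyset$ by (G1). Otherwise, consider the jobs on machine $i$ at the first moment when it is full. Together they use more than $b_i-\bar A$.

Those whose home is $i$ are not in $D_i$, so they use at most $\ell_i-\sum_{j\in D_i}a_{ij}$. Any other job on $i$ has a home $s\ne i$. Unless this job lies in $D_0$, it lies in $D_s$, and by (G1) it was assigned when $s$ was full and $i$ was not, so that $s<i$. Therefore

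$$
b_i-\bar A<\ell_i-\sum_{j\in D_i}a_{ij}+\bar A\,\big(|D_0|+\dots+|D_{i-1}|\big),
$$

which gives (2). □

## 4. Probabilistic analysis of the algorithms

### 4.1. A probabilistic model

We use the model of [7, 8]. The number of machines $m$ is fixed, and $b_i=\beta_i n$ with constants $\beta_i>0$. The job data

$$
W_j=(A_{1j},\dots,A_{mj},C_{1j},\dots,C_{mj}),\qquad j=1,2,\dots,
$$

are independent copies of an absolutely continuous random vector $W=(A,C)$ with values in $K=[0,\bar A]^m\times[\underline C,\bar C]^m$. Instance $n$ consists of the first $n$ jobs. Lowercase letters denote realizations, $\mathscr E$ is expectation, $\|\cdot\|$ is the $1$-norm, and $e=(1,\dots,1)$. For $w=(a,c)\in K$ put

$$
\varphi_\lambda(w)=\min_i(c_i+\lambda_i a_i),\qquad L(\lambda)=\mathscr E\varphi_\lambda(W)-\lambda^\top\beta .
$$

The function $\varphi_\lambda(w)$ is concave in $\lambda$, and $|\varphi_\lambda-\varphi_\mu|\le\bar A\|\lambda-\mu\|$. So $L$ and all the $L_n$ are concave and have a common Lipschitz constant.

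The following two slack conditions are Assumptions 4.1 and 4.4 of [8]. They are in force throughout Section 4.

**Assumption 4.1.** $\displaystyle\Delta=\min_{\lambda\ge0,\ \|\lambda\|=1}\Big(\lambda^\top\beta-\mathscr E\min_i\lambda_iA_i\Big)>0$.

**Assumption 4.2.** The function $\psi(x)=-\max_{\lambda\ge xe}L(\lambda)$ has right derivative $\psi'_+(0)>0$.

Assumption 4.1 gives

$$
L(\lambda)\le\bar C-\Delta\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^m_+. \tag{3}
$$

Hence $L$ attains a maximum $\theta$ on $\mathbb R^m_+$. Maximizers are always taken over this set.

Our only probabilistic tool is the next lemma. Part (i) is a classical form of the strong law (cf. Varadarajan [13]).

**Lemma 4.3.** *Almost every realization $w_1,w_2,\dots$ has the following properties.*

(i) *For every bounded Borel function $g$ on $K$ that is continuous at Lebesgue-almost every point, $\frac1n\sum_{j=1}^n g(w_j)\to\mathscr Eg(W)$.*

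(ii) *For every continuous $g\ge0$ on $K$ that is positive almost everywhere, and all sets $J_n\subseteq\{1,\dots,n\}$,*

$$
\sum_{j\in J_n}g(w_j)=o(n)\quad\Longrightarrow\quad |J_n|=o(n).
$$

*The same implication holds along any subsequence.*

**Proof.** For each $r$, partition $K$ into boxes by cutting every side into $2^r$ equal parts. With probability one, the strong law holds for the indicators of all these countably many boxes. Fix such a realization.

For (i), define $g_r^-\le g\le g_r^+$ by taking the infimum and the supremum of $g$ on each box of the $r$th partition. All limit points of the averages of $g$ lie between $\mathscr Eg_r^-(W)$ and $\mathscr Eg_r^+(W)$. As $r\to\infty$, we have $g_r^\pm\to g$ at every continuity point of $g$, so both bounds tend to $\mathscr Eg(W)$ by dominated convergence.

For (ii), let $\delta>0$. Summing $1\le g/\delta+(1-g/\delta)^+$ over $J_n$ and applying (i) gives

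$$
\limsup |J_n|/n\le\mathscr E\big(1-g(W)/\delta\big)^+\le\Pr\big(g(W)<\delta\big).
$$

The right-hand side tends to zero with $\delta$. □

### 4.2. The limiting dual problem

For $w=(a,c)$, let $h_\lambda(w)$ be the first index that minimizes $c_i+\lambda_ia_i$, and let $\rho_\lambda(w)$ be the gap between the two smallest of these $m$ numbers. The function $\rho_\lambda$ is continuous. Outside finitely many hyperplanes it is positive and $h_\lambda$ is locally constant. (If $m=1$ there are no ties, and the steps involving $\rho_\lambda$ can be skipped.) Define the expected loads

$$
u_i(\lambda)=\mathscr E\big(A_i\,\mathbf 1\{h_\lambda(W)=i\}\big).
$$

**Lemma 4.4.** *Every maximizer $\lambda$ of $L$ satisfies:*

(i) *$u_i(\lambda)\le\beta_i$ for all $i$, with equality if $\lambda_i>0$;*

(ii) *$u_k(\lambda)<\beta_k$ for some $k$;*

(iii) *$\mathscr E\,C_{h_\lambda(W)}=\theta$.*

**Proof.** Let $d\in\mathbb R^m$. If $\rho_\lambda(w)>0$ and $h=h_\lambda(w)$, then $\varphi_{\lambda+td}(w)=\varphi_\lambda(w)+t\,d_ha_h$ for small $t$. The difference quotients are bounded by $\bar A\|d\|$, so dominated convergence gives

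$$
\lim_{t\downarrow0}\frac{L(\lambda+td)-L(\lambda)}{t}=d^\top\big(u(\lambda)-\beta\big).
$$

Taking for $d$ the $i$th unit vector, and also its negative if $\lambda_i>0$, proves (i).

Since $\lambda+te\ge te$, we have $\psi(t)-\psi(0)\le L(\lambda)-L(\lambda+te)$. Taking $d=e$ yields $0<\psi'_+(0)\le\sum_i(\beta_i-u_i(\lambda))$, which proves (ii).

Finally, $\theta=L(\lambda)=\mathscr E\,C_{h_\lambda(W)}+\lambda^\top(u(\lambda)-\beta)$, and the last term vanishes by (i). □

### 4.3. Asymptotic feasibility and optimality

**Theorem 4.5.** *In the model of Section 4.1, under Assumptions 4.1 and 4.2, the following holds with probability one. Let $(\lambda^{(n)})$ be any bounded sequence in $\mathbb R^m_+$ whose limit points all maximize $L$. For each $n$, take any $\lambda^{(n)}$-greedy run on instance $n$. Then the run produces a feasible solution for all sufficiently large $n$, and its cost $z_n^{\mathrm G}$ satisfies*

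$$
\lim_{n\to\infty}\frac{z_n^{\mathrm G}}n=\lim_{n\to\infty}\frac{z_n}n=\lim_{n\to\infty}\frac{z_n^{\mathrm{LPR}}}n=\theta. \tag{4}
$$

**Proof.** Fix a realization as in Lemma 4.3, and put $z_n^{\mathrm G}=\infty$ if the run fails. It suffices to show that every subsequence has a further subsequence along which (4) holds. We may thus assume that $\lambda^{(n)}$ converges to a maximizer $\lambda$ of $L$, and that the numbering of the machines in Lemma 3.1 is the same for all $n$. We adopt this numbering.

Give job $j$ the home $h_j=h_\lambda(w_j)$. Define $\ell_i$ and $D_0,\dots,D_m$ for the $\lambda^{(n)}$-greedy run as in Section 3.2, suppressing their dependence on $n$. By Lemmas 4.3(i) and 4.4,

$$
\frac{\ell_i}n\to u_i(\lambda)\le\beta_i,\qquad
\frac1n\sum_{j=1}^n c_{h_jj}\to\theta,\qquad
L_n(\lambda)\to\theta. \tag{5}
$$

*Few jobs leave home.* If $j\in D_0$, then $f_{\lambda^{(n)}}(s,j)\le f_{\lambda^{(n)}}(h_j,j)$ for some $s\ne h_j$, and so

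$$
\rho_\lambda(w_j)\le f_\lambda(s,j)-f_\lambda(h_j,j)\le\bar A\,\|\lambda-\lambda^{(n)}\|.
$$

Thus $\sum_{j\in D_0}\rho_\lambda(w_j)=o(n)$, and $|D_0|=o(n)$ by Lemma 4.3(ii).

Suppose now that $|D_0|,\dots,|D_{i-1}|$ are all $o(n)$. By (2) and (5), $\sum_{j\in D_i}a_{ij}=o(n)$. Lemma 4.3(ii) with $g(w)=a_i$ then gives $|D_i|=o(n)$. By induction, $D=D_0\cup\dots\cup D_m$ has $o(n)$ elements.

*Feasibility.* Take $k$ as in Lemma 4.4(ii). The load of machine $k$ never exceeds

$$
\ell_k+\bar A|D|=u_k(\lambda)n+o(n),
$$

which is less than $\beta_kn-\bar A$ for large $n$. So machine $k$ never becomes full, and by (G2) the run does not fail.

*Optimality.* For such $n$, every job outside $D$ is assigned to its home. With (1), this gives

$$
nL_n(\lambda)\le z_n^{\mathrm{LPR}}\le z_n\le z_n^{\mathrm G}\le\sum_{j=1}^n c_{h_jj}+(\bar C-\underline C)|D|.
$$

By (5), both ends equal $\theta n+o(n)$. □

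The conclusion of the theorem is what is meant by *asymptotic feasibility and optimality*. A constant sequence of multipliers gives Theorems 4.18 and 4.19 of [8], without the additional regularity conditions imposed there.

**Corollary 4.6.** *Under Assumptions 4.1 and 4.2, let $\lambda^*$ be any maximizer of $L$. With $\lambda=\lambda^*$, both the greedy and the modified greedy algorithm are asymptotically feasible and optimal with probability one.* □

### 4.4. The optimal dual multipliers

To obtain Theorems 4.8 and 4.9 of [8], we check that $(\lambda_n^*)$ satisfies the hypothesis of Theorem 4.5.

**Corollary 4.7.** *Under Assumptions 4.1 and 4.2, with probability one, the sequence $(\lambda_n^*)$ is bounded and all its limit points maximize $L$. Consequently, with $\lambda=\lambda_n^*$, both the greedy and the modified greedy algorithm are asymptotically feasible and optimal with probability one.*

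**Proof.** Fix a realization as in Lemma 4.3. Then $L_n\to L$ pointwise, and the common Lipschitz constant makes the convergence uniform on bounded sets. Choose $R>0$ with $\bar C-\Delta R<L(0)$. By (3), for large $n$ we have $L_n(\lambda)<L_n(0)$ for all $\lambda\ge0$ with $\|\lambda\|=R$. By concavity the same holds when $\|\lambda\|\ge R$.

Thus $L_n$ attains its maximum, and does so only at points of norm less than $R$. By Section 2, (LPR) is feasible and $\lambda_n^*$ is one of these points. For every $\mu\ge0$, passing to the limit in $L_n(\lambda_n^*)\ge L_n(\mu)$ shows that each limit point $\lambda$ of $(\lambda_n^*)$ satisfies $L(\lambda)\ge L(\mu)$. □

### 4.5. A unique vector of multipliers

The analysis of the algorithms is complete. We finish by recovering Theorem 4.12 and Proposition 4.13 of [8]. Their hypotheses include $\mathscr EA_i>\beta_i$ for all $i$, and a condition on the density which, as used in the appendix of [8], says that the set where it is positive is open and convex.

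**Theorem 4.8.** *In addition to Assumptions 4.1 and 4.2, suppose that $\mathscr EA_i>\beta_i$ for all $i$, and that the set $U$ on which the density of $W$ is positive is open and connected. Then $L$ has a unique maximizer $\lambda^*$, and $\lambda_n^*\to\lambda^*$ with probability one.*

**Proof.** Suppose that $\nu+d$ and $\nu-d$ are maximizers, with $d_i\ne0$ for some $i$. By concavity, $\nu$ is a maximizer too, and

$$
G=2\varphi_\nu-\varphi_{\nu+d}-\varphi_{\nu-d}\ge0.
$$

The function $G$ is continuous and $\mathscr EG(W)=2L(\nu)-L(\nu+d)-L(\nu-d)=0$. Hence $G=0$ throughout $U$.

Since $\nu_i\ge|d_i|>0$, Lemma 4.4(i) gives $u_i(\nu)=\beta_i$, so $0<u_i(\nu)<\mathscr EA_i$. Therefore $h_\nu=i$ at some point of $U$ and $h_\nu\ne i$ at another. By connectedness, the continuous function $\min_{s\ne i}(c_s+\nu_sa_s)-(c_i+\nu_ia_i)$ vanishes at some $w=(a,c)\in U$. At this point,

$$
c_i+\nu_ia_i=c_s+\nu_sa_s=\varphi_\nu(w)\qquad\text{for some }s\ne i.
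$$

As $U$ is open, we may change $a_i$ slightly, adjusting $c_i$ to keep $c_i+\nu_ia_i$ fixed, so that $d_ia_i\ne d_sa_s$. Now

$$
\varphi_{\nu+d}(w)\le\varphi_\nu(w)+\min(d_ia_i,d_sa_s),\qquad
\varphi_{\nu-d}(w)\le\varphi_\nu(w)-\max(d_ia_i,d_sa_s).
$$

Thus $G(w)\ge|d_ia_i-d_sa_s|>0$, a contradiction. The convergence of $\lambda_n^*$ follows from Corollary 4.7. □

**Remark 4.9.** Uniqueness can fail if the density is merely positive on some convex open set. Let $m=2$ and $\beta=(\frac14,\frac13)$. Let $A$ be uniform on $[0,1]^2$, and let $C$ be independent of $A$ and uniform on $([0,1]\times[2,3])\cup([2,3]\times[0,1])$. Then $L(\lambda)=\frac12-\frac{\lambda_2}{12}$ on $[0,1]^2$, and by concavity this expression bounds $L$ from above everywhere. So every $(t,0)$ with $0\le t\le1$ is a maximizer, although $\mathscr EA_i>\beta_i$.

Here $\psi'_+(0)=\frac1{12}$. Also $\Delta>0$, since the expression minimized in Assumption 4.1 is at least $\lambda_2/12$ and equals $\frac14$ at $(1,0)$. Corollary 4.6 therefore applies to all these maximizers.

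## 5. Summary

We have reproved the asymptotic feasibility and optimality theorems of Romeijn and Romero Morales, for both choices of multipliers, in their stochastic model and under their two slack conditions. The first-order conditions of the limiting dual control the loads, and one inequality controls the overflow. Under these assumptions the conclusion does not require a unique maximizer, a particular order of the jobs, or the modification of the algorithm of Martello and Toth.

Like the theorems it reproves, Theorem 4.5 asserts an optimality gap of $o(n)$. The LP comparison in [8] also yields, as a by-product, a bounded gap for the modified algorithm with $\lambda_n^*$. We have not addressed that refinement, nor the separate result of [8] on computing the best multipliers for a given instance.
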